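# Lower Bounds for Deterministic Decentralized Integer Programming with a Coupling Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ players whose integer programs share $K$ units of a resource, and who search for an optimal allocation by broadcasting in synchronous iterations. If all value functions are concave, few iterations and few bits suffice. We show that for deterministic algorithms this fails even when every value function is within one unit of the same linear function. An exact deterministic algorithm with $r\le K$ iterations must then broadcast $\Omega(mK/(r\log^3(mK)))$ bits in the worst case, where each player is charged at least one bit. For $r\le\min\{m,K\}$ and polynomially bounded integer values, we match this bound up to polylogarithmic factors with a deterministic algorithm that needs no concavity. The lower bound requires determinism: on our hard instances, randomization achieves near-linear expected communication in $O(\log m)$ iterations.

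## 1 Introduction

When the data of an optimization problem is divided among cooperating players, an algorithm is judged by how many iterations it takes and by how much the players must disclose. One iteration is enough if everyone discloses everything, so the purpose of a decentralized algorithm is to keep both quantities small at once. We ask how far this is possible for deterministic algorithms when the players share one resource.

The problem is

$$z=\max\Big\{\sum_{i=1}^m f_i(x_i):\ \sum_{i=1}^m a_i^Tx_i\le K,\ \ x_i\in X_i\subseteq\{0,1\}^{N_i},\ \ i=1,\dots,m\Big\},\tag{P1}$$

where only player $i$ knows $f_i$, $a_i$ and $X_i$. The data is integer, $a_i\ge0$ and $0\in X_i$. The value function of player $i$ is

$$z_i(k)=\max\{f_i(x_i):\ a_i^Tx_i\le k,\ x_i\in X_i\},\qquad k=0,\dots,K.\tag{P1$_i$}$$

It is nondecreasing, and we subtract a constant so that $z_i(0)=0$. An *allocation* is a vector of nonnegative integers $K_i$ with $\sum_iK_i\le K$. It is optimal if it maximizes $\sum_iz_i(K_i)$.

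Karabulut, Ahmed and Nemhauser [8] give two deterministic broadcast algorithms that are exact when every $z_i$ is concave. CC-Lin takes at most $K$ iterations and broadcasts $O(m+K)$ numbers. CC-Log, which builds on the median algorithm of Rodeh [13], takes at most $(\log K)^{\log m}$ iterations. For concave functions with $L$-bit values one can also bisect on a price, using $O(L)$ iterations and $O(mL\log K)$ bits. For problems without the concavity property, [8] gives error bounds and heuristics.

We allow any algorithm of the following form. The numbers $m$ and $K$ are common knowledge. In each of $r$ iterations, all players simultaneously broadcast a binary string, possibly empty. The string depends on the sender's index and data and on the *transcript* of the earlier iterations. Everyone learns who sent each string, and local computation is unrestricted. At the end, player $i$ outputs $K_i$. If player $i$ broadcasts $\beta_i$ bits in total, the *cost* is the worst-case value of $\sum_i\max\{1,\beta_i\}$. Logarithms are to base 2.

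Our main result is that an exact deterministic algorithm with $r\le K$ iterations has cost $\Omega(mK/(r\log^3(mK)))$. This holds for a cardinality constraint and value functions with $z_i(k)\in\{2k-1,2k\}$, so the entire input has only $mK$ bits. For such algorithms there are two consequences, both up to polylogarithmic factors.

- With polylogarithmically many iterations, nothing is better than broadcasting all the data.
- With the communication of CC-Lin, $\min\{m,K\}$ iterations are necessary.

We also give a deterministic algorithm that attains the bound up to polylogarithmic factors, for every $r\le\min\{m,K\}$ and all polynomially bounded value functions. For such functions, CC-Lin's guarantees can therefore be met without concavity, at a polylogarithmic loss in communication. When $m\ge K$, no deterministic algorithm with that communication improves on $K$ iterations by more than a polylogarithmic factor.

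Nisan and Segal [11] show that exact allocation of identical units needs communication linear in their number, already for two players. Splitting the players into two camps cannot prove much more, since a camp can send its joint value function. Phillips et al. [12] study the union of the players' sets in the broadcast model, and observe that it can be found cheaply if the players speak in turn. Alon et al. [1] prove lower bounds on the number of iterations for approximate matching.

Two earlier results are closest to ours. Braverman and Oshman [3] show that set disjointness for $m$ players and $n$ elements needs $nm^{1/r}/r^4$ bits in $r$ iterations, up to logarithmic factors, even with randomization. A bound of this form gains nothing from $m^{1/r}$ once $r$ reaches $\log m$. Dobzinski et al. [5] separate deterministic from randomized algorithms for matching in a single iteration, by giving all players the same random set. Our adversary repeats an idea of this kind in every iteration while staying consistent with the transcript. We know of no earlier trade-off of the form $mK/r$ for resource allocation.

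The proof uses two known tools, and we prove the versions we need. The first is the spread lemma of Alweiss et al. [2] and Frankston et al. [6], in the resampling form of Tao [14] and Mossel et al. [10]. The second is the density-restoring partition of Göös et al. [7]. Lovett et al. [9] and Yang and Zhang [15] apply tools of this kind to two-player communication.

Section 2 proves the lower bound, and Section 3 gives the matching algorithm. Section 4 treats knapsack problems, approximation and randomization. Section 5 concludes.

## 2 Almost Linear Problems with a Cardinality Constraint

We take the item selection problem of [8] and require each player to select their items in a fixed order:

$$z=\max\Big\{\sum_{i=1}^m w_i^Tx_i:\ \sum_{i=1}^m\mathbf 1^Tx_i\le K,\ \ x_{i1}\ge\dots\ge x_{iK},\ \ x_i\in\{0,1\}^K\Big\}.\tag{P2}$$

The local constraints are totally unimodular, and for positive weights $z_i(k)=w_{i1}+\dots+w_{ik}$. Call an instance *almost linear* if there are sets $S_i\subseteq\{1,\dots,K\}$ with

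$$z_i(k)=\begin{cases}2k&\text{if }k\in S_i\cup\{0\},\\ 2k-1&\text{otherwise.}\end{cases}\tag{1}$$

Every choice of the sets $S_i$ is realized by weights in $\{1,2,3\}$. In the notation of [8, Section 4.1], the concave approximation $\bar z_i(k)=2k$ has errors $\mu_i^L=0$ and $\mu_i^U=1$.

**Theorem 1.** *There is a constant $c>0$ such that, for all $m,K\ge2$ and $r\ge1$, every deterministic $r$-iteration algorithm that outputs an optimal allocation on all almost linear instances of (P2) has cost at least*
$$\frac{c\,mK}{r\,\log^2(mK)\,\log(2r)}.$$

### 2.1 The Overlap Problem

Let $U$ consist of $s$ disjoint blocks of $q$ elements each. A *transversal* is a subset of $U$ with exactly one element in each block. In the *overlap problem*, player $i$ holds a transversal $A_i$ and belongs to team $i\bmod2$. The final transcript must determine whether two players from different teams hold a common element.

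**Theorem 2.** *Let $m\ge2$ and $R,s,\ell,q\ge1$ be integers with $2^\ell\ge128mR^2s$ and $q\ge2^{17}R\ell^2$. Every deterministic $R$-iteration algorithm for the overlap problem broadcasts at least $ms/(6(8+\log R))$ bits on some input.*

We prove Theorem 2 with an adversary that keeps, for each player, a distribution on the inputs consistent with the transcript. Before each iteration it draws two small disjoint random pools, one for each team. It then redraws all inputs so that their undetermined elements lie in the pool of their team. Elements that the players announce therefore create no overlap.

Each input, viewed alone, still has its prescribed distribution. Hence a player's broadcasts reduce the entropy of that distribution only by an amount controlled by their length. In the next iteration, the elements that remain undetermined move to new pools.

### 2.2 Spread Sets and States

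A random set $A\subseteq U$ is *$\kappa$-spread* if $\Pr(T\subseteq A)\le\kappa^{-|T|}$ for every $T\subseteq U$. A random set is *$p$-random* if it contains each element of $U$ independently with probability $p$. We write $H$ for entropy and $\mathrm I$ for mutual information.

The first two lemmas place a spread set inside a random pool without changing its distribution. They follow the resampling argument of [10, 14].

**Lemma 1.** *Let $A$ be $\kappa$-spread with $\kappa>4$, and let $W$ be an independent $(4/\kappa)$-random set. There is a jointly distributed random set $A'$, with the same law as $A$, such that $A'\setminus W\subseteq A$ and $\mathbb E|A'\setminus W|\le\frac12\mathbb E|A|$.*

*Proof.* Let $\mu$ be the law of $A$, and put $\rho=4/\kappa$ and $D=A\cup W$. Given $(A,W)$, draw $A'$ from the conditional law of $A$ given $D$. Then $A'$ has law $\mu$. Since $A'\subseteq D$, we have $A'\setminus W\subseteq A\cap A'$.

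For fixed sets $B\subseteq d$ we have $\Pr(D=d\mid A=B)=\rho^{-|B|}\Pr(W=d)$. Therefore

$$\Pr(D=d)=\Lambda(d)\Pr(W=d),\qquad\text{where }\Lambda(d)=\sum_{B\subseteq d}\mu(B)\rho^{-|B|}.$$

By Bayes' rule,

$$\mathbb E\big[4^{|A\cap A'|}\mid A,W\big]=\frac{\Gamma}{\Lambda(D)},\qquad\text{where }\Gamma=\sum_{B\subseteq D}\mu(B)\rho^{-|B|}4^{|A\cap B|}.$$

Jensen's inequality gives $2\,\mathbb E|A\cap A'|\le\mathbb E\log\Gamma-\mathbb E\log\Lambda(D)$. The quantity $\mathbb E\log\Lambda(D)$ is the relative entropy of the law of $D$ with respect to that of $W$, so it is nonnegative.

Given $A$, a fixed set $B$ lies in $D$ with probability $\rho^{|B\setminus A|}$. Grouping the sets $B$ by $T=A\cap B$ and using spreadness,

$$\mathbb E[\Gamma\mid A]=\sum_B\mu(B)\kappa^{|A\cap B|}\le\sum_{T\subseteq A}\kappa^{|T|}\kappa^{-|T|}=2^{|A|}.$$

A second use of Jensen's inequality gives $\mathbb E\log\Gamma\le\mathbb E|A|$. □

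**Lemma 2.** *Let $A$ be $\kappa$-spread with $|A|\le s$, and let $\ell\ge1$ be an integer with $p=4\ell/\kappa<1$. There is a coupling of $A$ with a $p$-random set $Z$ such that $\Pr(A\not\subseteq Z)\le s2^{-\ell}$.*

*Proof.* For $t=0,\dots,\ell$ we couple a copy $A^t$ of $A$ with independent $(4/\kappa)$-random sets $W_1,\dots,W_t$. The remainder $M^t=A^t\setminus(W_1\cup\dots\cup W_t)$ will satisfy $\mathbb E|M^t|\le s2^{-t}$, and it will be $\kappa$-spread conditionally on every value of $(W_1,\dots,W_t)$. We start with $A^0=A$.

For the induction step, condition on $(W_1,\dots,W_t)$. Apply Lemma 1 to $M^t$ and a fresh set $W_{t+1}$, obtaining $M'$. Draw $A^{t+1}$ from the conditional law of $A^t$ given that $M^t$ takes the value $M'$. Since $M'$ has the law of $M^t$, the set $A^{t+1}$ has the law of $A^t$. Moreover

$$M^{t+1}=M'\setminus W_{t+1}\subseteq M^t,$$

and the expected size is at least halved. Under our conditioning $M^t$ is independent of $W_{t+1}$. So $M^t$, and hence its subset $M^{t+1}$, is still $\kappa$-spread when we also condition on $W_{t+1}$.

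The union $W_1\cup\dots\cup W_\ell$ is $p'$-random for some $p'\le p$. Add elements independently to obtain a $p$-random set $Z$. Then $\Pr(A^\ell\not\subseteq Z)\le\mathbb E|M^\ell|\le s2^{-\ell}$. □

From now on $\kappa=q/6$. A *state* is a pair $(\mu,C)$, where $\mu$ is a distribution on transversals and the *core* $C$ is contained in every member of $\operatorname{supp}\mu$. The state is *spread* if $A\setminus C$ is $\kappa$-spread for $A\sim\mu$. Its potential is

$$\Phi(\mu,C)=|C|+(s-|C|)\log q-H(\mu).$$

The next lemma uses the partition of [7]. We need it with no additive loss, because it will also be applied in the many iterations in which a player is silent.

**Lemma 3.** *For every state $(\mu,C)$ there are a partition $\mathcal F_1,\dots,\mathcal F_n$ of $\operatorname{supp}\mu$ and sets $C^j\supseteq C$ with the following property. If $\mu^j$ is $\mu$ conditioned on $\mathcal F_j$, then every $(\mu^j,C^j)$ is a spread state, and*
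$$\sum_j\mu(\mathcal F_j)\,\Phi(\mu^j,C^j)\le\Phi(\mu,C).$$

*Proof.* Let $A\sim\mu$ and $\mathcal G_1=\operatorname{supp}\mu$. While $\mathcal G_j$ is nonempty, choose an inclusion-maximal $T_j\subseteq U\setminus C$ with

$$\Pr(T_j\subseteq A\mid A\in\mathcal G_j)\ge\kappa^{-|T_j|}.$$

Such a set exists because the empty set satisfies the inequality. Put $\mathcal F_j=\{B\in\mathcal G_j:T_j\subseteq B\}$, $C^j=C\cup T_j$ and $\mathcal G_{j+1}=\mathcal G_j\setminus\mathcal F_j$. The state $(\mu^j,C^j)$ is spread, since a set violating spreadness could be added to $T_j$.

Write $\alpha_j=\mu(\mathcal F_j)$, $\gamma_j=\mu(\mathcal G_j)$ and $\tau=\sum_j\alpha_j|T_j|$. Only the last set $T_n$ can be empty, so $\tau\ge1-\alpha_n$. Since $\alpha_j=\gamma_j-\gamma_{j+1}$ and $\gamma_n=\alpha_n$,

$$\sum_j\alpha_j\ln\frac1{\gamma_j}\le\int_{\alpha_n}^1\ln\frac1x\,dx+\alpha_n\ln\frac1{\alpha_n}=1-\alpha_n\le\tau.$$

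Together with $\alpha_j\ge\gamma_j\kappa^{-|T_j|}$, this gives

$$H(\mu)-\sum_j\alpha_jH(\mu^j)=\sum_j\alpha_j\log\frac1{\alpha_j}\le\tau\log(e\kappa).$$

The average change in potential is therefore at most $\tau(1-\log q+\log(e\kappa))=\tau\log(2e/6)\le0$. □

**Lemma 4.** *Every state has nonnegative potential. If $(\mu,C)$ and $(\mu',C')$ are states and every member of $\operatorname{supp}\mu$ is disjoint from every member of $\operatorname{supp}\mu'$, then $\Phi(\mu,C)+\Phi(\mu',C')\ge s$.*

*Proof.* Let $n_j$ be the number of elements of block $j$ that occur in members of $\operatorname{supp}\mu$, and define $n'_j$ likewise. We have $H(\mu)\le\sum_j\log n_j$, and $n_j=1$ for the $|C|$ blocks that meet $C$. Hence

$$\Phi(\mu,C)\ge|C|+\sum_{j:\ \text{block }j\text{ misses }C}\log\frac q{n_j}\ \ge\ |\{j:n_j\le q/2\}|.$$

Under the disjointness assumption $n_j+n'_j\le q$, so every block is counted for at least one of the two states. □

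### 2.3 The Resampling Adversary

Fix a deterministic $R$-iteration algorithm for the overlap problem, with parameters as in Theorem 2. Put

$$p=\frac{4\ell}{\kappa}=\frac{24\ell}q\le\frac12,\qquad\eta=s2^{-\ell}\le\frac1{128mR^2},\qquad\lambda=8+\log R.$$

Algorithm 1 describes the adversary. Its randomness serves only to find a bad input for the fixed algorithm.

**Algorithm 1** Resampling adversary

Start with the empty transcript. Give each player $i$ the state $(\mu_i,C_i)$ with $\mu_i$ uniform and $C_i=\emptyset$. This state is spread and has potential 0. In each of the $R$ iterations, do the following.

1. Independently put each element of $U$ into $Z_0$ with probability $p$, into $Z_1$ with probability $p$, and otherwise into neither.
2. For each player $i$, with team $\theta$:
   - (a) Take the coupling that Lemma 2 gives for $A\setminus C_i$, where $A\sim\mu_i$. Using fresh randomness, draw $A_i$ from the conditional law of $A$ given that the $p$-random set equals $Z_\theta$. The draw *fails* if $A_i\setminus C_i\not\subseteq Z_\theta$.
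   - (b) Let $Y_i$ be the string that player $i$ broadcasts on input $A_i$ after the current transcript. Let $\xi_i=1$ if $A_i\setminus C_i$ meets $Z_{1-\theta}$, and $\xi_i=0$ otherwise.
   - (c) Let $\nu_i$ be the conditional law of $A_i$ given $(Y_i,\xi_i,Z_{1-\theta})$ and all earlier iterations.
   - (d) Apply Lemma 3 to $(\nu_i,C_i)$. The new state of player $i$ is the state of the part that contains $A_i$.
3. Append $(Y_1,\dots,Y_m)$ to the transcript.

The process continues whether or not a draw fails. Given all earlier iterations, $A_i$ has law $\mu_i$, because $Z_\theta$ is $p$-random. Step (c) does not condition on $Z_\theta$ or on the strings of the other players. This is what lets the undetermined elements leave the pool later.

#### 2.3.1 Consistency

**Lemma 5.** *Every input in the product of the final supports produces the transcript built by Algorithm 1. If no draw fails, then one of these inputs has no overlap.*

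*Proof.* Supports only shrink, and every member of $\operatorname{supp}\nu_i$ makes player $i$ broadcast $Y_i$ after the current transcript. The first claim follows by induction on the iterations.

Suppose that no draw fails. We show that the following invariant holds throughout:

$$B\cap C_{i'}=\emptyset\quad\text{for all }i,i'\text{ in different teams and all }B\in\operatorname{supp}\mu_i.\tag{2}$$

It holds initially. Assume it holds at the start of an iteration, and let $C_i,C_{i'}$ denote the cores at that time. Let $i$ be in team $\theta$ and $i'$ in the other team.

The pools are disjoint and $A_i\setminus C_i\subseteq Z_\theta$, so $\xi_i=0$. Hence every $B\in\operatorname{supp}\nu_i$ satisfies $(B\setminus C_i)\cap Z_{1-\theta}=\emptyset$. Since $A_{i'}\setminus C_{i'}\subseteq Z_{1-\theta}$, the sets $B\setminus C_i$ and $A_{i'}\setminus C_{i'}$ are disjoint. By (2), $B$ misses $C_{i'}$ and $A_{i'}$ misses $C_i$. Therefore

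$$B\cap A_{i'}=\emptyset\quad\text{for all }B\in\operatorname{supp}\nu_i.$$

The new core of $i'$ is a subset of $A_{i'}$, so (2) is preserved. Taking $B=A_i$ also shows that the inputs drawn in this iteration have no overlap. The inputs drawn in the last iteration lie in the final supports. □

#### 2.3.2 Communication Complexity

**Lemma 6.** *Let $\Phi_i$ be the final potential of player $i$, and let $\beta_i$ be the total length of that player's strings. Then $\mathbb E\Phi_i\le s/8+\lambda\,\mathbb E\beta_i$.*

*Proof.* Consider one iteration and condition on all earlier ones. Given $(Y_i,\xi_i,Z_{1-\theta})$, step (d) selects each part with its $\nu_i$-probability. By Lemma 3, the expected increase in potential is at most

$$H(\mu_i)-\mathbb EH(\nu_i)=\mathrm I(A_i;Y_i,\xi_i,Z_{1-\theta})\le H(Y_i)+H(\xi_i)+\mathrm I(A_i;Z_{1-\theta}).\tag{3}$$

For the first term, let $\delta=1/(64R)$. Give mass $1-\delta$ to the empty string and mass $\delta4^{-n}$ to each string of length $n\ge1$. These masses sum to 1. We have $\log\frac1{1-\delta}\le2\delta$, and $\log\frac1\delta+2n\le\lambda n$ for $n\ge1$. Gibbs' inequality gives

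$$H(Y_i)\le\frac1{32R}+\lambda\,\mathbb E|Y_i|.\tag{4}$$

For the second term, apply the same bound to a string of $\xi_i$ ones. The event $\xi_i=1$ implies failure, so its probability is at most $\eta\le1/(256R^2)$. Since $\lambda\le8R$,

$$H(\xi_i)\le\frac1{32R}+\lambda\eta\le\frac2{32R}.\tag{5}$$

For the third term, $A_i$ and $Z_{1-\theta}$ are conditionally independent given $Z_\theta$. Thus $\mathrm I(A_i;Z_{1-\theta})\le\mathrm I(Z_0;Z_1)$, which is a sum of $sq$ equal terms, one for each element.

For one element, the joint law of its two membership indicators differs from the product of the marginals by $\pm p^2$ at each of the four outcomes. The chi-squared divergence is therefore

$$p^4\Big(\frac1p+\frac1{1-p}\Big)^2=\frac{p^2}{(1-p)^2}\le4p^2.$$

Relative entropy is at most $\log e$ times this divergence. Hence

$$\mathrm I(A_i;Z_{1-\theta})\le6sqp^2=\frac{3456\,s\ell^2}{q}\le\frac s{32R}.\tag{6}$$

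As $s\ge1$, inequalities (3)–(6) bound the expected increase by $s/(8R)+\lambda\,\mathbb E|Y_i|$. Summing over the $R$ iterations proves the lemma. □

*Proof of Theorem 2.* Suppose the algorithm broadcasts at most $\beta$ bits on every input. By Lemma 5, $\sum_i\beta_i\le\beta$ in every run of the adversary.

With probability at least $1-mR\eta\ge3/4$, no draw fails. The transcript is then that of an input without an overlap. Since the algorithm is correct, no input in the product of the final supports has an overlap. Lemma 4 then applies to each of the $n=\lfloor m/2\rfloor$ pairs of players $(1,2),(3,4),\dots$.

Potentials are always nonnegative, so Lemma 6 gives

$$\frac34ns\le\sum_{i=1}^{2n}\mathbb E\Phi_i\le\frac{ns}4+\lambda\beta.$$

Thus $\beta\ge ns/(2\lambda)\ge ms/(6\lambda)$. □

*Proof of Theorem 1.* Put $R=r+1$, $\ell=\lceil\log(128mR^2K)\rceil$ and $q=2^{17}R\ell^2$. The cost is at least $m$. This settles the case $r>K$, so we may assume $\ell=O(\log(mK))$. For small enough $c$, it then also settles the case $K<24q$.

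Otherwise let $s=\lfloor K/(24q)\rfloor\ge K/(48q)$. The interval $(K/3,\,K/2-1]$ contains at least $K/12-3/2\ge K/24\ge sq$ even integers. Assign distinct such integers $\sigma(v)$ to the elements $v\in U$. Given transversals $A_i$, define an almost linear instance by

$$S_i=\begin{cases}\{\sigma(v):v\in A_i\}&\text{in team }0,\\ \{K-\sigma(v):v\in A_i\}&\text{in team }1.\end{cases}\tag{7}$$

By (1), an allocation has value $2\sum_iK_i$ minus the number of players with $K_i\notin S_i\cup\{0\}$. Giving all units to one player yields $2K-1$.

An allocation has value $2K$ exactly when it uses all $K$ units and every positive $K_i$ lies in $S_i$. All members of the sets $S_i$ lie strictly between $K/3$ and $2K/3$, so exactly two players then receive units. They belong to different teams, because sizes are below $K/2$ in team 0 and above $K/2$ in team 1. Hence the optimum is $2K$ if there is an overlap, and $2K-1$ otherwise.

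Run the allocation algorithm, and add one iteration in which a player broadcasts one bit if $K_i\notin S_i\cup\{0\}$. Nobody does so if the value is $2K$, and exactly one player does so if it is $2K-1$. This solves the overlap problem in $R$ iterations with at most one extra bit. By Theorem 2, the cost plus one is at least

$$\frac{ms}{6(8+\log R)}\ge\frac{mK}{288\cdot2^{17}\,R\,\ell^2\,(8+\log R)}.$$

The cost is at least 1, so it is at least half of this quantity. □

## 3 Arbitrary Local Problems

We now return to (P1) and show that, for polynomially bounded values, no local problems are much harder than the almost linear ones. Assume that $z_i(K)<2^L$ for all $i$, where $L\ge1$ is common knowledge.

### 3.1 A Scaling Algorithm

An *option* is a pair $(i,j)$ with $0\le j\le K$. Player $i$ *publishes* it by broadcasting $j$ and $z_i(j)$. Let $Q$ be the set of public options, which initially consists of all pairs $(i,0)$. For a set $I$ of players and an integer $u\ge0$, everyone can compute

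$$\hat z(I,u)=\max\Big\{\sum_{i\in I}z_i(k_i):\ \sum_{i\in I}k_i\le u,\ \ (i,k_i)\in Q\text{ for all }i\in I\Big\}.$$

These values can only increase as $Q$ grows.

It is not enough to publish options that improve the best public allocation, because two private options may be useful only together. We therefore test each option inside small coalitions, where it is likely to be the only large option used. Isolating large items by random splitting is an idea from Bringmann's subset sum algorithm [4]. Here the players average over all coalitions in a fixed family, so no coins are tossed.

The algorithm has a stage for each power of two $J\le K$. Stage $J$ considers only the options with $J\le j<2J$. Let $\pi$ be the least prime that is at least $\max\{m,2K\}$. Probabilities in this stage refer to the coalition

$$I=\{i:\ (y_1i+y_2)\bmod\pi<\lfloor\pi J/(2K)\rfloor\},$$

with $(y_1,y_2)$ uniform in $\mathbb Z_\pi^2$. The events $i\in I$ are pairwise independent and have a common probability $\rho\in[J/(4K),\,J/(2K)]$.

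For an option $(i,j)$ of the stage and $i\in I$, define its *gain*

$$\Delta(i,j,I)=\max_{j\le u<j+J}\big\{z_i(j)+\hat z(I\setminus\{i\},u-j)-\hat z(I,u)\big\}.\tag{8}$$

Put $\Delta(i,j,I)=0$ if $i\notin I$. Since $u-j<J$, the term $\hat z(I\setminus\{i\},u-j)$ does not change once stage $J$ has begun. From then on, gains can only decrease. They are integers and are at most $z_i(j)<2^L$. The gain of a public option is at most 0.

A stage consists of passes $b=L-1,\dots,0$. Let $\Delta_0$ and $\hat z_0$ denote values at the start of the current pass. An option of the stage is *useful* if

$$\Pr\big(\Delta(i,j,I)\ge2^b\ \text{ and }\ \Delta_0(i,j,I)<2^{b+1}\big)>\frac\rho{2L}.\tag{9}$$

**Algorithm 2** Scaling algorithm

Split the players into $g\le m$ groups of size at most $\lceil m/g\rceil$.

1. For each stage $J$ in increasing order, each pass $b$ in decreasing order, and each group in turn, perform one iteration:
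   - (a) Each player in the group takes a private copy of $Q$. They add their own useful options to it one at a time, recomputing gains after each addition, until they have no useful option.
   - (b) These players simultaneously publish the options they added.
2. Everyone computes the lexicographically first allocation attaining $\hat z(\{1,\dots,m\},K)$.

#### 3.1.1 Communication and Optimality

**Theorem 3.** *Let $m,K\ge2$ and $1\le r\le\min\{m,K\}$, and suppose all values are below a known bound $2^L$. There is a deterministic algorithm with at most $r$ iterations that outputs an optimal allocation for (P1) at cost*
$$O\Big(\frac{mK}r\,(L+\log K)^6\Big).$$
*Given the values $z_i(0),\dots,z_i(K)$, the computation of player $i$ is polynomial in $m$, $K$ and $L$.*

The proof rests on two lemmas.

**Lemma 7.** *At most $32KL\lceil m/g\rceil$ options are published in one pass of Algorithm 2.*

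*Proof.* Define

$$\Psi=\sum_{u=J}^{3J-1}\mathbb E\min\{\hat z(I,u)-\hat z_0(I,u),\ 2^{b+1}\}.$$

This quantity starts at 0, is nondecreasing in $Q$, and never exceeds $4J2^b$.

Suppose a useful option $(i,j)$ is added. Take a coalition $I$ in the event in (9), let $u$ attain the maximum in (8), and put $V=z_i(j)+\hat z(I\setminus\{i\},u-j)$. Before the addition, $V-\hat z(I,u)\ge2^b$ and $V-\hat z_0(I,u)<2^{b+1}$. After it, $\hat z(I,u)\ge V$. So the term of $\Psi$ belonging to $(I,u)$ rises by at least $2^b$, and $\Psi$ rises by at least $2^b\rho/(2L)$.

Let $n_t$ be the largest number of options published by one player in iteration $t$ of the pass. The new public set contains that player's private copy. Hence $\Psi$ rises by at least $n_t2^b\rho/(2L)$ in this iteration. It follows that $\sum_tn_t\le8JL/\rho\le32KL$. At most $\lceil m/g\rceil n_t$ options are published in iteration $t$, which proves the lemma. □

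**Lemma 8.** *Algorithm 2 outputs an optimal allocation.*

*Proof.* A player has no useful option after their turn. Since gains only decrease, no option is useful at the end of a pass. At the end of pass $b$, every option of the stage therefore satisfies

$$\Pr(\Delta\ge2^b)\le\Pr(\Delta_0\ge2^{b+1})+\frac{\rho}{2L}.$$

All gains are below $2^L$. Summing over the $L$ passes shows that, from the end of the stage onward,

$$\Pr(\Delta(i,j,I)\ge1\mid i\in I)\le\tfrac12.\tag{10}$$

Choose an optimal allocation $(k_h)$ that uses as few unpublished options as possible. Suppose it uses at least one. Let $(i,j)$ be such an option with $j$ smallest, and let $J$ be its stage. By pairwise independence,

$$\mathbb E\Big[\sum_{h\in I\setminus\{i\}}k_h\ \Big|\ i\in I\Big]\le\rho(K-j)<\frac J2.$$

By Markov's inequality, this sum is at least $J$ with conditional probability less than $1/2$. Together with (10), this yields a coalition $I\ni i$ with $\Delta(i,j,I)\le0$ and $\sum_{h\in I\setminus\{i\}}k_h<J$.

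Put $u=\sum_{h\in I}k_h$, so that $j\le u<j+J$. The options used by $I\setminus\{i\}$ have size less than $j$ and are therefore public. Hence

$$\sum_{h\in I}z_h(k_h)\le z_i(j)+\hat z(I\setminus\{i\},u-j)\le\hat z(I,u).$$

Replace the allocation on $I$ by one attaining $\hat z(I,u)$. The result is optimal and uses fewer unpublished options, a contradiction. □

*Proof of Theorem 3.* There are $P=L(\lfloor\log K\rfloor+1)$ passes. If $r<P$, the players broadcast all their values in one iteration, at cost $mKL\le(mK/r)PL$.

Otherwise, run Algorithm 2 with $g=\lfloor r/P\rfloor$. It takes $Pg\le r$ iterations and is exact by Lemma 8. We have $\lceil m/g\rceil\le2m/g\le4mP/r$. By Lemma 7, at most $128\,mKLP^2/r$ options are published, each using $O(L+\log K)$ bits. The charge for silent players is at most $m\le mK/r$.

Each probability in (9) is an average over $\pi^2=O((m+K)^2)$ coalitions, and each value $\hat z(I,u)$ is computed by dynamic programming. The local computation is therefore polynomial. □

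For $L=O(\log(mK))$ with $2^L>2K$, and $r\le\min\{m,K\}$, Theorems 1 and 3 together show that the optimal deterministic cost is $mK/r$ up to polylogarithmic factors.

## 4 Approximation and Randomized Algorithms

### 4.1 Knapsack Problems

The experiments in [8] use knapsack problems without local constraints. The lower bound holds for these too, and it limits the accuracy that can be guaranteed in few iterations.

**Corollary 1.** *The bound of Theorem 1 holds for exact deterministic algorithms for (P1) with $X_i=\{0,1\}^{N_i}$ and $f_i(x_i)=a_i^Tx_i$. For $0<\varepsilon\le1/3$, a deterministic $r$-iteration algorithm that guarantees value $(1-\varepsilon)z$ on such problems with capacity $K=\lceil1/\varepsilon\rceil-1$ has cost*
$$\Omega\Big(\frac{m}{\varepsilon\,r\,\log^2(m/\varepsilon)\,\log(2r)}\Big).$$

*Proof.* We follow the proof of Theorem 1. Give player $i$ one item of size $k$ for each $k$ in the set $S_i$ of (7). Give player 1 an extra item of size $K-1$, which fits with no other item.

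At most two ordinary items fit together. Two items of team 1 do not fit. A single ordinary item, or two items of team 0, have total size at most $K-2$. A pair from different teams has size $K+\sigma(v)-\sigma(v')$. This equals $K$ exactly when $v=v'$, and it never equals $K-1$ because the numbers $\sigma(v)$ are even.

If there is an overlap, the optimum is $K$, and every optimal allocation has $K_1<2K/3$. Otherwise the optimum is $K-1$, and every optimal allocation has $K_1\ge K-1$. One extra bit from player 1 therefore decides the overlap problem, and the first claim follows as before.

For the second claim, $\varepsilon z\le\varepsilon K<1$. Values are integers, so an allocation of value at least $(1-\varepsilon)z$ is optimal. □

### 4.2 The Role of Randomization

Call an almost linear instance a *two-team instance* if $S_i\subseteq(K/3,K/2)$ in team 0 and $S_i\subseteq(K/2,2K/3)$ in team 1. The proof of Theorem 1 uses only these instances. A standard sampling argument, giving the same exponent as in [3], solves them quickly.

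**Proposition 1.** *For every $r\ge1$, there is a randomized $r$-iteration algorithm that always outputs an optimal allocation on two-team instances and broadcasts $O(r\,m^{1/r}K\log K)$ bits in expectation.*

*Proof.* In iteration $t$, each player $i$ considers the sizes in $S_i$ that nobody has yet announced, and announces each independently with probability $p_t=m^{t/r-1}$. Since $p_r=1$, every size that occurs becomes known together with a holder. If two known sizes sum to $K$, the players select such a pair and its holders by a fixed rule. Otherwise player 1 takes all units.

Suppose $n$ players hold a given size. The expected number of its announcements in iteration 1 is $np_1\le m^{1/r}$. In iteration $t\ge2$ it is at most

$$np_t(1-p_{t-1})^n\le m^{1/r}\,np_{t-1}e^{-np_{t-1}}\le m^{1/r}.$$

There are at most $K$ sizes, and each announcement takes $O(\log K)$ bits. □

Take $m=K$ and allow $m$ times a polylogarithmic number of bits. On two-team instances, $\lceil\log m\rceil$ iterations then suffice with randomization, while a deterministic algorithm needs $m$ iterations up to a polylogarithmic factor. This also explains why the adversary must redraw the inputs. For any fixed distribution on these instances, fixing the coins in Proposition 1 gives a deterministic algorithm with small average communication.

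## 5 Conclusions

For deterministic exact allocation of one shared resource, with polynomially bounded values and $r\le\min\{m,K\}$ iterations, the optimal broadcast cost is $mK/r$ up to polylogarithmic factors. The lower bound already holds for a cardinality constraint, totally unimodular local constraints and weights in $\{1,2,3\}$. Concavity is therefore not needed for near-linear communication. However, a deviation of one unit from it is enough to prevent a deterministic algorithm from combining such communication with few iterations.

We have not determined the exact logarithmic factors, and we have not given an algorithm matching the approximation bound of Corollary 1 for large capacities. Our lower bounds do not apply to randomized algorithms, whose trade-off for arbitrary local problems is not settled here.
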